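# A Short Proof of Cardot's Error Bounds for Spatially Adaptive Splines in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

Cardot (2002) bounded the mean square error of a locally penalized regression spline for a noisy integral equation, in the empirical and continuous semi-norms induced by the operator. We derive both bounds from one orthogonal projection and two short lemmas, without inverting a matrix or estimating an eigenvalue. The assumptions are those used in the original proof: a smooth signal, centred noise with finite variance, a deterministic design with a positive limit density, and an operator that is bounded from $L^2$ into $H^1$ and injective on the unpenalized polynomials. The argument also improves the continuous bound. Its discretization term can be removed as soon as the discrepancy of the design is at most of the order of the smallest smoothing parameter.

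*AMS subject classifications:* 62G08; 62G20; 65D07; 45A05.

*Key words and phrases:* integral equations; penalized splines; local roughness penalties; orthogonal projection; sampling inequality; rates of convergence.

## 1. INTRODUCTION

In a linear inverse problem, a function $f$ on $[0,1]$ is seen only through noisy values of a known linear transform. We consider the model

$$Y_i=Kf(t_i)+\varepsilon_i,\quad i=1,\dots,n,\qquad Kf(t)=\int_0^1\kappa(s,t)f(s)\,ds. \tag{1}$$

O'Sullivan (1986) proposed to estimate $f$ by a regression spline with a roughness penalty. Cardot (2002) allowed the weight of the penalty to vary from one B-spline to the next and proved two error bounds. The first measures $K\hat f-Kf$ at the design points. The second, which is the harder one, measures it over the whole interval.

The original proof treats bias and variance separately for each bound. For the second bound it also introduces an auxiliary problem with continuous design. It bounds from below the smallest eigenvalues of the two penalized Gram matrices, by way of the spectrum of a discrete Laplacian, and then compares their inverses. This comparison leads to the condition $d_n=o(\underline\rho^3)$ and to an error term $d_n^2/\underline\rho^6$, where $d_n$ is the discrepancy of the design and $\underline\rho$ the smallest smoothing parameter. We know of no other proof of these two theorems.

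None of these steps is needed. The estimator is an orthogonal projection for the norm defined by its own criterion. Counting dimensions therefore controls, in a single inequality, the empirical size and the roughness of its difference from a spline approximant of $f$. These two quantities dominate the continuous semi-norm, by Taylor's formula and an integration by parts. The condition becomes $d_n=O(\underline\rho)$ and the extra term disappears. Like the original proof, ours uses the boundedness of $K$ from $L^2$ into $H^1$; Remark 3.1 discusses this assumption.

The ingredients are classical. Viewing a smoothing spline as a projection in a product space goes back to Anselone and Laurent (1968). Inequalities that bound a continuous norm by a discrete norm plus a derivative term are found in Ragozin (1983) and Utreras (1988); see Krebs *et al.* (2009) for related estimates in inverse problems. The integration by parts and the bound on differenced coefficients used below both occur in Cardot's proof.

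The strategy of bounding the error in the norm of the criterion and then changing norms is also known. Eggermont and LaRiccia (2006) use it for smoothing splines. The closest works are Chen *et al.* (2021) and Ling and Zhang (2025), who use it for Tikhonov regularization and meet a threshold analogous to $d_n=O(\underline\rho)$. They penalize a full Hilbert norm, assume or quote the sampling inequality for quasi-uniform designs, and control the noise through a generalized eigenvalue problem. The general theory of penalized splines of Huang and Su (2021) likewise relies on the spectrum of the penalty. These results do not cover the estimator studied here. Our contribution is a direct argument for it, which needs only two textbook facts about B-splines.

Section 2 recalls these facts and defines the estimator. Section 3 states the assumptions and the bounds. Section 4 contains the proofs.

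## 2. LOCALLY PENALIZED SPLINE ESTIMATES

Fix integers $q\ge2$ and $0\le m<q-1$. We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, on the number of knots, or on the smoothing parameters.

For $k\ge1$ and $1\le r\le q$, let $S_{rk}$ be the space of splines of order $r$ on $[0,1]$ with simple interior knots $j/(k+1)$, $j=1,\dots,k$. Its basis of normalized B-splines is denoted by $B^r_{kj}$, $j=1,\dots,k+r$. For $r\ge2$, differentiation acts on the coefficients by

$$\Big(\sum_{j=1}^{k+r}\theta_jB^r_{kj}\Big)'=(r-1)\sum_{j=1}^{k+r-1}\frac{\theta_{j+1}-\theta_j}{\ell_j}\,B^{r-1}_{kj}, \tag{2}$$

where $\ell_j\ge1/(k+1)$ is the length of the support of $B^{r-1}_{kj}$. If $g\in S_{qk}$ has coefficient vector $\boldsymbol\theta$, let $\boldsymbol\theta^{(m)}$ be that of $g^{(m)}\in S_{(q-m)k}$. Applying (2) $m$ times gives

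$$|\boldsymbol\theta^{(m)}|\le(4qk)^m\,|\boldsymbol\theta|. \tag{3}$$

We quote two standard results, both of which the original proof also uses.

* *Stability of the basis* (DeVore and Lorentz, 1993, Chap. 5, Theorem 4.2). With constants depending only on $r$,

$$c\,k^{-1/2}|\mathbf a|\le\Big\|\sum_{j=1}^{k+r}a_jB^r_{kj}\Big\|\le C\,k^{-1/2}|\mathbf a|,\qquad \mathbf a\in\mathbb R^{k+r}. \tag{4}$$

* *Approximation* (de Boor, 1978, Theorem XII.1). Let $f\in C^p[0,1]$ with $0<p<q$, in the Hölder sense if $p$ is not an integer. Then for each $k$ there is $f_k\in S_{qk}$ with

$$\sup_{t\in[0,1]}|f(t)-f_k(t)|\le Ck^{-p}. \tag{5}$$

Let $\rho_1,\dots,\rho_{k+q-m}$ be positive deterministic smoothing parameters, with minimum $\underline\rho$ and maximum $\bar\rho$. For $g\in S_{qk}$ put

$$Lg=\sum_{j=1}^{k+q-m}\rho_j\,\theta^{(m)}_jB^{q-m}_{kj}. \tag{6}$$

Cardot's estimator $\hat f$ is the solution of

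$$\min_{g\in S_{qk}}\ \frac1n\sum_{i=1}^n\big(Y_i-Kg(t_i)\big)^2+\|Lg\|^2. \tag{7}$$

When all the $\rho_j$ are equal, this is O'Sullivan's estimator.

## 3. ASYMPTOTIC RESULTS

We work under the following assumptions, numbered as in Cardot (2002).

**(H.1)** The function $f$ belongs to $C^p[0,1]$ for some $0<p<q$.

**(H.2)** The errors $\varepsilon_i$ are independent and identically distributed, with mean zero and finite variance $\sigma^2$.

**(H.3)** The design points $t_i=t_{i,n}\in[0,1]$ are deterministic. Their empirical distribution function $F_n$ satisfies $\sup_t|F_n(t)-F(t)|=O(d_n)$, where $0<d_n\to0$ and $F$ has a continuous, strictly positive density on $[0,1]$.

**(H.4)** For every continuous $g$, the function $Kg$ is absolutely continuous and $\|Kg\|+\|(Kg)'\|\le C\|g\|$.

**(H.5)** Every polynomial $\pi$ of degree less than $m$ satisfies $\|K\pi\|\ge c\|\pi\|$.

The error is measured in the semi-norms

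$$\|g\|_{K,n}^2=\frac1n\sum_{i=1}^n\big(Kg(t_i)\big)^2,\qquad \|g\|_K^2=\int_0^1\big(Kg(t)\big)^2\,dF(t), \tag{8}$$

and the bounds are expressed through

$$R_n=\frac1{k^{2p}}+\bar\rho^{\,2}k^{2m}+\frac kn. \tag{9}$$

**THEOREM 3.1.** *Assume* (H.1)–(H.5). *There exist $n_0$ and $C$ such that, for all $n\ge n_0$, all $k\ge1$ and all positive smoothing parameters, problem* (7) *has a unique solution and*

$$\mathbb E\|f-\hat f\|_{K,n}^2\le C\,R_n. \tag{10}$$

**THEOREM 3.2.** *Under the same assumptions, and for the same range of $n$, $k$ and smoothing parameters,*

$$\mathbb E\|f-\hat f\|_K^2\le C\Big(1+\frac{d_n^2}{\underline\rho^2}\Big)R_n. \tag{11}$$

*In particular, $\mathbb E\|f-\hat f\|_K^2=O(R_n)$ whenever $d_n=O(\underline\rho)$.*

Theorem 3.1 contains Theorem 3.1 of Cardot (2002). His Theorem 3.2 is the following consequence of (11).

**COROLLARY 3.1.** *Assume* (H.1)–(H.5), *and let $n\to\infty$ with $k=o(n)$, $d_n=o(\underline\rho^3)$ and $\bar\rho k^m=o(1)$. Then*

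$$\mathbb E\|f-\hat f\|_K^2=O\Big(\frac1{k^{2p}}\Big)+O(\bar\rho^{\,2}k^{2m})+O\Big(\frac{d_n^2}{\underline\rho^6}\Big)+O\Big(\frac kn\Big), \tag{12}$$

*and the third term may be omitted.*

Indeed, $\underline\rho\le\bar\rho k^m\to0$, so $d_n=o(\underline\rho^3)$ implies $d_n=o(\underline\rho)$.

*Remark 3.1.* Cardot words (H.4) in terms of the kernel: $\kappa$ is square integrable, and each section $\kappa(s,\cdot)$ is continuous with a square integrable derivative. In the proof of his Lemma 5.1, this is taken to include the boundedness of $g\mapsto(Kg)'$ in $L^2$, which is the form stated above. By Fubini's theorem, that form holds if the sections are absolutely continuous and both $\kappa$ and $\partial\kappa/\partial t$ belong to $L^2([0,1]^2)$.

Some such uniformity in $s$ has to be understood, because (12) is false if the sections are only required to be regular one at a time. To see this, let $A\subset[0,1]$ be a closed set of positive measure containing no rational number. Put $u_0=0$ and $u_j(t)=\max\{0,1-N_j\operatorname{dist}(t,A)\}$, where $N_j\to\infty$ so fast that $\|u_j-\mathbf 1_A\|\le2^{-j}$. Define $\kappa(0,t)=0$ and

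$$\kappa(s,t)=2^j\big(u_j(t)-u_{j-1}(t)\big),\qquad 2^{-j}<s\le2^{1-j},\quad j\ge1.$$

Each section $\kappa(s,\cdot)$ is Lipschitz, and $\iint\kappa^2\le9\sum_j2^{-j}<\infty$. For each $t$ the sequence $u_j(t)$ is eventually equal to $\mathbf 1_A(t)$, so $K1=\mathbf 1_A$ and (H.5) holds with $m=1$. With $t_i=i/n$, the signals $f=0$ and $f=1$ produce the same data although $\|1\|_K>0$. Hence no estimator is consistent for both.

*Remark 3.2.* Assume (H.1)–(H.5) with $p\ge1$ and $d_n=1/n$, and put $a=\max(2p+1,\,p+m)$. The choice $k\asymp n^{1/a}$ and $\underline\rho\asymp\bar\rho\asymp n^{-(p+m)/a}$ satisfies $d_n=O(\underline\rho)$, so Theorem 3.2 gives

$$\mathbb E\|f-\hat f\|_K^2=O(n^{-2p/a}).$$

This improves the rate $n^{-2p/(4p+3m)}$ of Cardot (2002, Eq. (15)). For $m\le p+1$ it equals $n^{-2p/(2p+1)}$, the rate he obtained for the empirical semi-norm. We make no claim of optimality for a given operator.

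## 4. PROOFS

Both theorems follow from inequality (15) below. The two lemmas are proved in Section 4.3 and do not depend on Sections 4.1 and 4.2.

An absolutely continuous function $u$ on $[0,1]$ satisfies $\sup|u|\le\|u\|+\|u'\|$. Moreover, the density of $F$ is bounded away from zero. Hence (H.3) and (H.4) give, for every continuous $g$,

$$\|g\|_{K,n}\le C\|g\|,\qquad c\|Kg\|\le\|g\|_K\le C\|g\|. \tag{13}$$

In particular, the spline $f_k$ of (5) is within $Ck^{-p}$ of $f$ in both semi-norms. It remains to bound $\hat f-f_k$.

### 4.1. *Empirical Error*

Equip $\mathcal H=\mathbb R^n\times L^2[0,1]$ with the Hilbert norm $\|(\mathbf y,v)\|_{\mathcal H}^2=n^{-1}|\mathbf y|^2+\|v\|^2$. Define a linear map $T:S_{qk}\to\mathcal H$ by

$$Tg=\big((Kg(t_i))_{i\le n},\,Lg\big),\qquad\text{so that}\qquad\|Tg\|_{\mathcal H}^2=\|g\|_{K,n}^2+\|Lg\|^2.$$

Take $n\ge n_0$, with $n_0$ as in Lemma 4.2. Then $T$ is injective: if $Tg=0$, Lemma 4.1 gives $g^{(m)}=0$, and Lemma 4.2 gives first $\|g\|_K=0$ and then $g=0$.

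The criterion in (7) equals $\|(\mathbf Y,0)-Tg\|_{\mathcal H}^2$. It therefore has a unique minimizer, given by $T\hat f=P(\mathbf Y,0)$, where $P$ is the orthogonal projection onto the range of $T$. Subtracting $Tf_k=PTf_k$, we obtain

$$T(\hat f-f_k)=Pb+P(\boldsymbol\varepsilon,0),\qquad b=\big((K(f-f_k)(t_i))_{i\le n},\,-Lf_k\big). \tag{14}$$

The vector $b$ is deterministic. Since $\|f_k\|\le C$ by (5), Lemma 4.1 yields

$$\|Pb\|_{\mathcal H}^2\le\|f-f_k\|_{K,n}^2+\|Lf_k\|^2\le C\big(k^{-2p}+\bar\rho^{\,2}k^{2m}\big).$$

Let $(\mathbf y_l,v_l)$, $l=1,\dots,k+q$, be an orthonormal basis of the range of $T$. Then $|\mathbf y_l|^2\le n$, so by (H.2),

$$\mathbb E\|P(\boldsymbol\varepsilon,0)\|_{\mathcal H}^2=\sum_l\mathbb E\Big(\frac{\boldsymbol\varepsilon\cdot\mathbf y_l}{n}\Big)^2=\frac{\sigma^2}{n^2}\sum_l|\mathbf y_l|^2\le\frac{\sigma^2(k+q)}n.$$

The cross term in the squared norm of (14) has mean zero, and therefore

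$$\mathbb E\big(\|\hat f-f_k\|_{K,n}^2+\|L(\hat f-f_k)\|^2\big)\le C\,R_n. \tag{15}$$

Together with $\|f-f_k\|_{K,n}\le Ck^{-p}$, this proves Theorem 3.1. ∎

### 4.2. *K-norm Error*

For $n\ge n_0$ and every $g\in S_{qk}$, Lemmas 4.2 and 4.1 give

$$\|g\|_K^2\le2\|g\|_{K,n}^2+C\,\frac{d_n^2}{\underline\rho^2}\,\|Lg\|^2.$$

Apply this to $g=\hat f-f_k$, take expectations, and use (15). Together with $\|f-f_k\|_K\le Ck^{-p}$, this proves Theorem 3.2. ∎

### 4.3. *Technical Lemmas*

**LEMMA 4.1.** *For every $g\in S_{qk}$,*

$$c\,\underline\rho\,\|g^{(m)}\|\le\|Lg\|\le C\,\bar\rho\,k^m\|g\|.$$

*Proof.* The coefficient vector of $Lg$ has Euclidean norm between $\underline\rho|\boldsymbol\theta^{(m)}|$ and $\bar\rho|\boldsymbol\theta^{(m)}|$. By (4),

$$\|Lg\|\ge c\,\underline\rho\,k^{-1/2}|\boldsymbol\theta^{(m)}|\ge c\,\underline\rho\,\|g^{(m)}\|.$$

By (4) and (3),

$$\|Lg\|\le C\bar\rho\,k^{-1/2}|\boldsymbol\theta^{(m)}|\le C\bar\rho\,k^{m-1/2}|\boldsymbol\theta|\le C\bar\rho\,k^m\|g\|.\qquad∎$$

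**LEMMA 4.2.** *Assume* (H.3)–(H.5). *There exist $n_0$ and $C$ such that every $g\in C^m[0,1]$ satisfies*

$$\|g\|\le C\big(\|g\|_K+\|g^{(m)}\|\big) \tag{16}$$

*and, for $n\ge n_0$,*

$$\|g\|_K^2\le2\|g\|_{K,n}^2+C\,d_n^2\,\|g^{(m)}\|^2. \tag{17}$$

*Proof.* Write $g=\pi+w$, where $\pi$ is the Taylor polynomial of $g$ at $0$ of degree less than $m$ (zero if $m=0$). A $C^1$ function $v$ with $v(0)=0$ satisfies $\|v\|\le\|v'\|$. Using this $m$ times gives $\|w\|\le\|g^{(m)}\|$. By (H.5) and (13),

$$\|\pi\|\le C\|\pi\|_K\le C\big(\|g\|_K+\|w\|_K\big)\le C\big(\|g\|_K+\|w\|\big),$$

and (16) follows.

Now put $u=Kg$. Integrate the identity $u(x)^2=u(1)^2-2\int_x^1uu'\,dt$ against $dF(x)$ and against $dF_n(x)$, and subtract. By Fubini's theorem and (H.3),

$$\|g\|_K^2-\|g\|_{K,n}^2=2\int_0^1(F_n-F)\,uu'\,dt\le C\,d_n\|u\|\,\|u'\|. \tag{18}$$

Here $\|u\|\le C\|g\|_K$ by (13), and $\|u'\|\le C(\|g\|_K+\|g^{(m)}\|)$ by (H.4) and (16). So there is a fixed constant $C_1$ such that

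$$\begin{aligned}\|g\|_K^2-\|g\|_{K,n}^2&\le C_1d_n\|g\|_K^2+C_1d_n\|g\|_K\|g^{(m)}\|\\&\le\big(C_1d_n+\tfrac14\big)\|g\|_K^2+C_1^2d_n^2\|g^{(m)}\|^2.\end{aligned}$$

Choosing $n_0$ so that $C_1d_n\le1/4$ for all $n\ge n_0$ gives (17). ∎

*Remark 4.1.* The same argument covers direct regression, $Kg=g$, under (H.1)–(H.3) and $kd_n\to0$ (compare Cardot, 2002, Remark 3.5). For $g\in S_{qk}$, (2) and (4) give $\|g'\|\le Ck\|g\|$. The right side of (18) is then at most $Ckd_n\|g\|_K^2$, so $\|g\|\le C\|g\|_{K,n}$ on $S_{qk}$ for large $n$. In particular $T$ is injective. The derivation of (15) is unchanged, because (5) bounds $\|f-f_k\|_{K,n}$ directly. Hence $\mathbb E\|f-\hat f\|^2=O(R_n)$.
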